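# Probability-Flow Distillation Can Repel Its Target: The Price of Dropping the Jacobian

Claude

*Autonomous unpublished manuscript*

## Abstract

Probability-Flow Distillation (PFD) moves each particle by a score difference evaluated along its own probability-flow trajectory. It is obtained from the dual-bridge (DB) method by dropping a Jacobian, and on isotropic Gaussians it converges at least as fast as DB and Variational Score Distillation (VSD). We ask whether the target remains a stable fixed point in general, and show that it does not. In every dimension $d\ge3$ there are smooth positive targets for which PFD, with exact scores, carries arbitrarily small perturbations a fixed distance away. These targets are dense in total variation. Under any quadrature rule, a mixture of four isotropic Gaussians is already linearly unstable. In contrast, the linearization of DB generates a Markov semigroup for every target. We trace the instability to the confusion matrix of the probability-flow decoder, which can have a negative eigenvalue for four points in the plane.

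## 1 Introduction

Score distillation (Poole et al., 2022) turns a pretrained diffusion model into an update rule for an ensemble of particles. When the aim is to sample, the law $q$ of the ensemble should approach the data distribution $p$. VSD (Wang et al., 2023) pursues this by gradient descent on a weighted sum of divergences between the noised laws $q_t$ and $p_t$. Ramanan & Rajagopalan (2026) proposed two deterministic alternatives. DB encodes a particle with the probability-flow ODE (PF-ODE) of $q$, decodes it with that of $p$, and moves it towards the result. Its velocity is an integral of score differences, each multiplied by the Jacobian of the decoder. Omitting that Jacobian gives PFD:

$$
\frac{\mathrm dx}{\mathrm d\tau}=v[q](x)=\int_0^1 w(t)\,\big(\nabla\log p_t-\nabla\log q_t\big)\big(\Phi^q_t(x)\big)\,\mathrm dt. \tag{1}
$$

Here $\Phi_t^q$ is the forward flow of $q$, and $\tau$ is the optimization time.

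The target is a fixed point of equation 1. Ramanan & Rajagopalan (2026) prove that it is globally attracting within the isotropic Gaussian family. They also compare the descent rates of PFD and VSD at a fixed $q$ as the noise range shrinks to zero. In the first setting the omitted Jacobian is a positive scalar, and in the second it tends to the identity. This leaves a basic question: once the Jacobian is gone, does an ensemble that starts close to the target stay close to it?

Related analyses do not answer this. Zhao et al. (2026a) also omit a Jacobian from a trajectory-based update, and prove that their loss vanishes only at the target. Zhao et al. (2026b) study local stability for a scheme that uses the stochastic coupling of VSD. The PF-ODE map, known in analysis as the heat-flow map of Kim & Milman (2012), need not be an optimal transport (Tanana, 2017; Lavenant & Santambrogio, 2022). That fact does not determine the sign of the feedback in equation 1.

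In this work, we answer the question in the negative. We first linearize at the target, as Mescheder et al. (2018) did for adversarial training. With the Jacobian, the integral over noise levels telescopes, and DB is never linearly unstable. Without it, well-separated modes interact through a finite matrix, which we show can have a negative determinant. We then turn this matrix into a growing mode of the full linearization, and the growing mode into solutions of equation 1 that leave the target. As in the analysis of Ramanan & Rajagopalan (2026), the forward model is the identity and both scores are exact. The instability therefore belongs to the update rule itself.

## 2 Preliminaries

### 2.1 Probability-flow ODE

We use the variance-exploding schedule with noise level $t$. Let $Z$ be a standard Gaussian vector in $\mathbb R^d$, let $\gamma_t$ be the density of $tZ$, and put $p_t=p*\gamma_t$. For $X\sim p$ independent of $Z$, write $Y=X+tZ$ and $\hat x_t(y)=\mathbb E[X\mid Y=y]$. The PF-ODE (Song et al., 2021) is

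$$
\dot X_t=-t\,\nabla\log p_t(X_t)=\frac{X_t-\hat x_t(X_t)}t,\qquad X_t\sim p_t .
$$

Its velocity field is $\mathbb E[Z\mid Y=\cdot\,]$, so

$$
\|X_t-X_s\|_{L^2}\le\sqrt d\,|t-s|. \tag{2}
$$

We call $p$ *regular* if it is a smooth positive density and the derivatives of $\log p$ of each order at least two are bounded. Then $\nabla^2\log p_t$ is bounded for small $t$, and it is always at least $-t^{-2}I$. The forward flow $\Phi_t=\Phi_t^p$ therefore exists. We denote its Jacobian by $J_t$. A regular $p$ is *tame* if its score is bounded and $\nabla^2\log p\to0$ at infinity.

For finitely supported $p$, we solve the ODE in both directions from $X_1\sim p_1$. The path has finite length on $(0,1]$ and converges to an atom $X_0\sim p$.

### 2.2 Distillation dynamics

Let $T\in(0,1]$ be the random noise level drawn by DB. The corresponding weight is

$$
w(t)=t\,\mathbb P(T>t),\qquad\text{where we assume }\ \mathbb P(T\le t)\le Ct. \tag{3}
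$$

Uniform $T$ gives the weight $t(1-t)$ of Ramanan & Rajagopalan (2026). The choice $T\equiv1$ corresponds to the bridge of Su et al. (2023).

The ensemble law $q^\tau$ solves $\partial_\tau q+\nabla\cdot(q\,v[q])=0$. PFD uses equation 1. DB multiplies its integrand by the Jacobian of $(\Phi_t^p)^{-1}$ at $\Phi^q_t(x)$. VSD replaces $\Phi_t^q(x)$ by $x+tZ$ and averages over $Z$.

### 2.3 Perturbations of the target

We write $q=(1+h)p$, so that $q_t=(1+h_t)p_t$ with $h_t=((hp)*\gamma_t)/p_t$. An unmarked norm of a function is its $L^2$ norm under $p$ or $p_t$, as appropriate. Put $\operatorname{div}_pU=p^{-1}\nabla\cdot(pU)$.

Let $H^1(p)$ be the completion of $C_c^\infty$ under $(\|\varphi\|^2+\|\nabla\varphi\|^2)^{1/2}$. Let $H^{-1}(p)$ be its dual under $\langle h,\varphi\rangle=\int h\varphi\,p$. The space $C_c^\infty$ is dense in $H^{-1}(p)$. Each element has a representation, linear in $h$, of the form

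$$
h=g-\operatorname{div}_pU,\qquad \|h\|_{-1}^2=\|g\|^2+\|U\|^2,\qquad h_t(Y)=\mathbb E\big[g(X)+U(X)\cdot Z/t\,\big|\,Y\big]. \tag{4}
$$

Spectra refer to the complexified space. The positive constants $c,C$ may change from line to line.

## 3 Analysis of the Linearized Dynamics

### 3.1 DB never amplifies a perturbation to first order

To first order in $h$, the score difference in equation 1 is $-\nabla h_t$. The change in the flow contributes only at second order. The linearization of PFD is thus

$$
\partial_\tau h=L_ph=\int_0^1w(t)B_th\,\mathrm dt,\qquad B_th=\operatorname{div}_p(\nabla h_t\circ\Phi_t). \tag{5}
$$

For regular $p$, the integral converges strongly at $t=0$ and defines a bounded operator on $H^{-1}(p)$ (Appendix B).

Define $K_th=h_t\circ\Phi_t$. Both $p_t$ and $h_tp_t$ solve $\partial_tf=t\Delta f$. The chain rule and a change of variables give

$$
\partial_tK_th=t\,(\operatorname{div}_{p_t}\nabla h_t)\circ\Phi_t=t\operatorname{div}_p\big(J_t^{-1}\,\nabla h_t\circ\Phi_t\big). \tag{6}
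$$

The factor $J_t^{-1}$ is the Jacobian that DB retains. Integrating equation 6 against $\mathbb P(T>t)$ therefore gives the linearization of DB.

**Proposition 1.** *For every regular target and every law of $T$, the linearization of DB is $\partial_\tau h=\mathbb E[K_Th]-h$. It generates a contraction semigroup on $L^2(p)$.*

The second statement holds because each $K_t$ is a Markov operator preserving $p$. Its adjoint is the transition operator of the chain that adds noise and then decodes with the PF-ODE. Such chains are used for sampling by Hill (2026).

### 3.2 PFD couples the modes through a confusion matrix

Take $p=\pi\otimes\mathcal N(0,I_{d-2})$ with $\pi$ a regular density on $\mathbb R^2$, and write points as $(x,y)$. The perturbation $h=y_1u(x)$ lifts the mass at $x$ out of the plane by $u(x)$. For this perturbation,

$$
h_t=\frac{y_1u_t(x)}{1+t^2},\qquad \Phi_t^p(x,y)=\big(\Phi_t^\pi(x),\sqrt{1+t^2}\,y\big).
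$$

Substituting into equation 5 gives the following.

**Observation 2.** *We have $L_p(y_1u)=y_1Au$, where $A=A'-A''$ and*

$$
A'=\int_0^1\frac{w(t)}{\sqrt{1+t^2}}\,B_t\,\mathrm dt,\qquad A''=\int_0^1\frac{w(t)}{1+t^2}\,K_t\,\mathrm dt. \tag{7}
$$

*Here $B_t$ and $K_t$ are the operators of $\pi$.*

Suppose $\pi$ is concentrated near $\nu=\sum_im_i\delta_{a_i}$. The term $A'$ is a divergence within the plane, so it should transfer little across the low-density regions between modes. The term $A''$ faces no such barrier. On the mass-weighted heights of the modes, $K_t$ acts as the *confusion matrix*

$$
Q_{ij}(t)=\mathbb P\big(\text{the reverse PF-ODE of }\nu\text{ decodes }a_j+tZ\text{ to }a_i\big).
$$

This suggests that the heights follow $\dot u=-\bar Qu$, with $\bar Q$ a weighted integral of $Q(t)$. A negative eigenvalue of $\bar Q$ would make the configuration buckle out of its plane. Appendix C makes this implication rigorous.

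### 3.3 The confusion matrix can have a negative eigenvalue

Let $\theta=(e_1+e_2)/\sqrt2$, and consider the configuration

$$
(a_1,a_2,a_3,a_4)=\delta\,\big(-\eta\theta,\ \eta^{3/2}e_1,\ \eta\theta,\ -e_1\big),\qquad m=\big(\tfrac16,\tfrac16,\tfrac16,\tfrac12\big). \tag{8}
$$

It consists of three nearly collinear points and a distant fourth point in an oblique direction.

**Proposition 3.** *Let $\rho$ be a nonzero finite positive measure on $(0,1]$. Suppose that it is supported away from zero, or that near zero it has a density comparable to $t$. If $\eta$ is small enough, and then $\delta$ is small enough, the matrix $\bar Q=\int Q(t)\,\rho(\mathrm dt)$ has negative determinant. In particular, it has a negative eigenvalue.*

Four points in the plane carry a signed measure with zero mass and zero first moment. At large noise, the decoder responds to the second moment of that measure. The leading part of this moment changes sign when $a_2$ is moved across the segment $a_1a_3$, whereas the decoding regions barely move. Appendix A computes the regions in the limit and shows that the response is nonzero.

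## 4 Instability of Probability-Flow Distillation

The negative eigenvalue persists when the atoms are replaced by smooth wells. It also persists when the wells are attached, with arbitrarily small mass, to another distribution. The reason is that scores do not change when a density is multiplied by a constant.

**Proposition 4.** *Let $d\ge3$ and let $w$ be as in equation 3. Let $\mathcal U$ be the set of tame densities $p$ for which the spectrum of $L_p$ in $\{\operatorname{Re}z>0\}$ is nonempty and consists of finitely many eigenvalues of finite multiplicity. Then $\mathcal U$ is dense in total variation among probability densities on $\mathbb R^d$.*

Our main result concerns the nonlinear dynamics. By a *solution* we mean a solution of the continuity equation for which $\log(q^\tau/p)$ is continuous in $(\tau,x)$ and bounded in the Hölder space $C_b^{1/2}(\mathbb R^d)$. Let $d_{\rm BL}(q,p)$ be the supremum of $\int\varphi\,(q-p)$ over $1$-Lipschitz functions with $|\varphi|\le1$.

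**Theorem 5.** *For every $p\in\mathcal U$ there are $\mu,r_0>0$ and a smooth bounded function $h^0$ with $\int h^0p=0$ such that the following holds for all small $\varepsilon>0$. There is a time $\tau_\varepsilon\le\mu^{-1}\log(1/\varepsilon)$ such that PFD started from $q^0=(1+\varepsilon h^0)p$ has a solution on $[0,\tau_\varepsilon]$, and every such solution satisfies*

$$
d_{\rm BL}(q^{\tau_\varepsilon},p)\ge r_0 .
$$

The initial density ratio is uniformly within $O(\varepsilon)$ of one. At time $\tau_\varepsilon$, the total variation, Wasserstein and KL errors are all bounded below independently of $\varepsilon$.

**Comparison with VSD and DB.** (i) VSD does not increase $\mathcal F[q]=\int w(t)D_{\rm KL}(q_t\|p_t)\,\mathrm dt$ (Wang et al., 2023). For the initial laws above, $\mathcal F=O(\varepsilon^2)$. Moreover, $\mathcal F[q]\to0$ forces $d_{\rm BL}(q,p)\to0$, by Pinsker's inequality and the bound $d_{\rm BL}(q,p)\le2\sqrt d\,t+\|q_t-p_t\|_{L^1}$. The conclusion of Theorem 5 is therefore impossible for VSD at any target. (ii) By Proposition 1, restoring the Jacobian makes the linearized evolution of $h^0$ bounded for all time.

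Implementations replace the integral in equation 1 by a finite sum. The instability then occurs for an ordinary Gaussian mixture.

**Theorem 6.** *Let $d\ge3$, and fix finitely many nodes $t_k\in(0,1]$ with weights $w_k>0$. There are $\eta,\delta>0$ such that, for all small $\sigma>0$, the target*

$$
p=\sum_{i=1}^4m_i\,\mathcal N\big((a_i,0),\sigma^2I_d\big)
$$

*is linearly unstable: the operator $\sum_kw_kB_{t_k}$ on $H^{-1}(p)$ has an eigenvalue with positive real part.*

## 5 Conclusion

We showed that dropping the Jacobian from the dual-bridge update preserves the fixed point but can destroy its stability. With the Jacobian, the linearized update is a Markov operator minus the identity. Without it, the heights of separated modes are driven by the negative of an averaged Markov matrix, whose spectrum need not be positive. As a result, PFD is unstable at a dense set of smooth targets in dimension three and above.

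The construction uses widely separated scales, so the growth rate and escape distance may be very small. We make no claim about their size on image data. We have not determined where the escaping solutions go, or whether instability occurs for $d\le2$ or for log-concave targets.

## A Proof of Proposition 3

We first record a continuity property. Suppose regular or finitely supported laws converge weakly to a finitely supported law. Their noised densities converge with all derivatives, locally uniformly on $\{t>0\}$. Their trajectories therefore converge in law on compact subintervals of $(0,\infty)$. By equation 2, this convergence holds jointly with $X_0$.

**Large noise.** For now take $\delta=1$. Define the label $\iota$ by $X_0=a_\iota$, and put $\zeta_t=X_t/t$. Then

$$
\dot\zeta_t=-\hat x_t(X_t)/t^2. \tag{9}
$$

Hence $\zeta_t$ has a limit $\zeta\sim\mathcal N(0,I_2)$, and $|\zeta_t-\zeta|\le1/t$. For a polynomial $f$, let $\mathsf M(f)\in\mathbb R^4$ have entries $\mathbb E[1_{\iota=i}f(\zeta)]$.

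A change of measure gives, for $u\in\mathbb R^4$,

$$
(Q(t)u)_i=\mathbb E\left[1_{\iota=i}\frac{\sum_ju_jE_j}{\sum_jm_jE_j}\right],\qquad E_j=\exp\Big(\frac{\zeta_t\cdot a_j}t-\frac{|a_j|^2}{2t^2}\Big). \tag{10}
$$

With $\alpha=\eta^{3/2}$, consider

$$
u^0=m,\quad u^1=(\tfrac12,0,\tfrac12,-1),\quad u^2=(-1,0,1,0),\quad u^3=\big(-\tfrac12,\tfrac1{1+\alpha},-\tfrac12,\tfrac\alpha{1+\alpha}\big).
$$

The last three vectors sum to zero. Their first moments $\sum_ju_ja_j$ are $e_1$, $2\eta\theta$ and $0$. The second moment of $u^3$ is $\Sigma=\alpha e_1e_1^\top-\eta^2\theta\theta^\top$.

Equation 10 gives $Q(t)u^0=\mathsf M(1)$. Taylor expansion and dominated convergence give, as $t\to\infty$,

$$
tQ(t)u^1\to\mathsf M(z_1),\qquad tQ(t)u^2\to2\eta\,\mathsf M(\theta\cdot z),\qquad 2t^2Q(t)u^3\to\mathsf M(z^\top\Sigma z-\operatorname{tr}\Sigma). \tag{11}
$$

Restoring $\delta$ replaces $Q(t)$ by $Q(t/\delta)$. For $k\in\{1,2\}$ and fixed $S$, the measure $\min(1,\delta/t)^k\rho(\mathrm dt)$ gives $(0,S\delta]$ a vanishing fraction of its mass as $\delta\to0$. This is immediate when $\rho$ is supported away from zero. In the other case, that interval has mass $O(\delta^2)$, while the total is at least $c\delta^2\log(1/\delta)$. Thus suitable positive multiples of $\bar Qu^1,\bar Qu^2,\bar Qu^3$ converge to the limits in equation 11.

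Since $\Sigma/\alpha\to e_1e_1^\top$, it suffices to show that, as $\eta\to0$,

$$
\det[u^0,u^1,u^2,u^3]\quad\text{and}\quad\det[\mathsf M(1),\mathsf M(z_1),\mathsf M(z_2),\mathsf M(z_1^2-1)] \tag{12}
$$

have nonzero limits of opposite signs.

**The limiting law of $(\iota,\zeta)$.** Let $\Psi$ be the standard normal distribution function, and put $F(s)=\Psi^{-1}\big((1+\Psi(s))/2\big)$. We claim that the limit as $\eta\to0$ is as follows.

- Given $\iota=4$, the vector $\zeta$ is a standard Gaussian conditioned to have negative first coordinate.
- Given $\iota\le3$, we have $\zeta=(F(\xi_1),\xi_2)$ with $\xi\sim\mathcal N(0,I_2)$. The label is $1$, $2$ or $3$ according as $\theta\cdot\xi$ lies in its lower, middle or upper tercile.

To prove this, split time at $M\eta$ and $1/M$, and let first $\eta\to0$ and then $M\to\infty$.

On the first interval, divide space and time by $\eta$. The noised densities converge locally to one half of those of $\frac13(\delta_{-\theta}+\delta_0+\delta_\theta)$. By equation 2, rescaled trajectories with $\iota\le3$ remain bounded in probability, and those with $\iota=4$ go to infinity. The continuity argument therefore applies conditionally on $\iota\le3$. The limiting flow preserves the order of the $\theta$-coordinate. So the conditional law of $(\iota,\zeta_{M\eta})$ tends to that of the pair $(\iota,\xi)$ above.

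On the second interval, use $|\hat x_t(y)|\le\eta+\mathbb P(X=a_4\mid Y=y)$. Together with equation 2, this gives

$$
\mathbb E\big[1_{\iota\le3}|\hat x_t(X_t)|\big]\le\eta+\mathbb P\big(\iota\le3,\,|X_t|>\tfrac12\big)+\mathbb P\big(|a_4+tZ|\le\tfrac12\big)\le\eta+Ct^2 .
$$

By equation 9, $\mathbb E[1_{\iota\le3}|\zeta_{1/M}-\zeta_{M\eta}|]\le C/M$.

On the last interval, the flow converges to that of $\frac12(\delta_0+\delta_{-e_1})$. The bound $|\zeta_t-\zeta|\le1/t$ extends the convergence to $t=\infty$. This flow conserves the second coordinate of $\zeta_t$. It also conserves the quantile $\frac12\Psi(\zeta_{t,1})+\frac12\Psi(\zeta_{t,1}+1/t)$, which is below $\frac12$ on the trajectories ending at $-e_1$. Evaluating the quantile at $t=1/M$ and $t=\infty$ proves the claim.

Since $\zeta$ is standard Gaussian for every $\eta$, the vectors $\mathsf M(f)$ converge as well. We now work with their limits.

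**The sign.** Both $\mathsf M(z_2)$ and $\mathsf M(z_1^2-1)$ have total zero and fourth entry zero. By symmetry, $\mathsf M(z_2)=(-b,0,b,0)$ with $b>0$. Next,

$$
\mathsf M(z_1^2-1)_2=\tfrac12\,\mathbb E\big[(F(\xi_1)^2-1)\,G(\xi_1)\big],
$$

where $G(s)$ is the probability that $\theta\cdot\xi$ lies in its middle tercile given $\xi_1=s$. The function $G$ is even and strictly decreasing in $|s|$.

The value $F(s)^2$ is the $\chi_1^2$ quantile at level $\Psi(s)$. That quantile function is strictly convex, because the $\chi^2_1$ density is strictly decreasing. Hence $\frac12(F(s)^2+F(-s)^2)$ is strictly increasing in $|s|$, and its Gaussian mean is one. Chebyshev's covariance inequality gives $\mathsf M(z_1^2-1)_2<0$.

Apply the linear map

$$
u\mapsto(u_1+u_2+u_3+u_4,\ \ u_1+u_2+u_3-u_4,\ \ u_3-u_1,\ \ 2u_2-u_1-u_3)
$$

to the columns of the two limiting matrices in equation 12. They become

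$$
\begin{pmatrix}1&0&0&0\\0&2&0&0\\0&0&2&0\\0&-1&0&3\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}1&0&0&0\\0&\sqrt{2/\pi}&0&0\\0&*&2b&*\\0&*&0&3\,\mathsf M(z_1^2-1)_2\end{pmatrix}.
$$

The first determinant is positive and the second is negative. ∎

## B Estimates for the Linearized Operator

Integrating $(\partial_t-t\Delta)(h_t^2p_t)=-2t|\nabla h_t|^2p_t$ against expanding cutoffs gives the energy identity

$$
2\int_s^{s'}t\,\|\nabla h_t\|^2\,\mathrm dt=\|h_s\|^2-\|h_{s'}\|^2. \tag{13}
$$

Cauchy–Schwarz and equation 4 then yield

$$
\int_s^{2s}t\,\|\nabla h_t\|\,\mathrm dt\le s\|h_s\|\le\|h\|_{-1},\qquad 0<s\le1. \tag{14}
$$

Since $\|B_th\|_{-1}\le\|\nabla h_t\|$, this controls each dyadic range of noise levels.

In the next two lemmas, $\omega$ is a weight with $0\le\omega(t)\le t$ and $|\omega(t)-t|\le Ct^2$ on $(0,1]$, extended by zero. Both $w$ and $w/\sqrt{1+t^2}$ qualify.

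**Lemma 1 (Small noise).** *Let $p$ be regular with $\|\nabla^2\log p\|_\infty\le\sigma^{-2}$, where $\sigma\le1$. Let $s=\kappa\sigma$ with $\kappa\le\frac12$. Then $\int_0^s\omega B_t\,\mathrm dt$ converges strongly on $H^{-1}(p)$ and is within $C\kappa$ of $K_s-I$ in norm. Its value at $h$ has the form $\operatorname{div}_pW$ with $\|W\|\le C\|h\|_{-1}$.*

*Proof.* For $t\le s$, the Brascamp–Lieb and Cramér–Rao inequalities place $\operatorname{Cov}(X\mid Y)$ between $(t^{-2}+\sigma^{-2})^{-1}I$ and $(t^{-2}-\sigma^{-2})^{-1}I$. Thus $\|\nabla^2\log p_t\|_\infty\le2\sigma^{-2}$ and $\|J_t^{-1}-I\|_\infty\le Ct^2/\sigma^2$.

With $g_t=\mathbb E[g(X)\mid Y=\cdot\,]$ and $U_t=\mathbb E[U(X)\mid Y=\cdot\,]$, a change of variables gives

$$
K_th=g_t\circ\Phi_t-\operatorname{div}_p\big(J_t^{-1}U_t\circ\Phi_t\big). \tag{15}
$$

Hence $K_t$ is uniformly bounded on $H^{-1}(p)$ and tends strongly to $I$ as $t\to0$. By equation 6,

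$$
\int_0^s\omega B_th\,\mathrm dt=K_sh-h+\operatorname{div}_p\int_0^s\big(\omega(t)I-tJ_t^{-1}\big)\nabla h_t\circ\Phi_t\,\mathrm dt .
$$

Summing equation 14 over dyadic intervals bounds the last vector field by $C(s+s^2/\sigma^2)\|h\|_{-1}$.

For the final statement, equation 15 leaves only $K_sg-g$ to consider. By equations 6 and 13, it is the divergence of a field of norm at most $Cs\|g\|$. ∎

Lemma 1 and equation 14 show that $L_p$ and $A$ are bounded.

**Lemma 2 (Uniform finite-rank approximation).** *Let $p^{(n)}$ be regular densities with $\|\nabla^2\log p^{(n)}\|_\infty\le\sigma_n^{-2}$ and $\sigma_n\le1$. Suppose that for every $R$,*

$$
\limsup_n\ \sigma_n^{-d}\operatorname{vol}\{\sigma_n|\nabla\log p^{(n)}|\le R\}<\infty .
$$

*Then for every $S\ge1$ and $\epsilon>0$ there is $N$ such that, for all large $n$,*

$$
\int_0^{S\sigma_n}\omega B_t\,\mathrm dt=-I+F_n+E_n,\qquad\operatorname{rank}F_n\le N,\quad\|F_n\|\le N,\quad\|E_n\|\le\epsilon .
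$$

*Proof.* Apply Lemma 1 with a small fixed $\kappa$. It remains to approximate $K_s+\int_s^{S\sigma_n}\omega B_t\,\mathrm dt$. By equations 13 and 15, this operator is the map $h\mapsto(g_s,U_s,sh_s)$ followed by an operator whose norm is bounded in terms of $\kappa$ and $S$. It is therefore enough to approximate the maps

$$
f\mapsto\mathbb E[f(X)\,j(Z)\mid X+sZ],\qquad j\in\{1,z_1,\dots,z_d\},
$$

from $L^2(p)$ to $L^2(p_s)$. Rescale so that $s=1$.

The part with $|Z|>M$ has norm at most $\|j(Z)1_{|Z|>M}\|_{L^2}$, which is small for large $M$. For the rest, let $\beta=\nabla\log p(x)$. The Hessian bound gives $p(x')\ge p(x)\exp(\beta\cdot(x'-x)-|x'-x|^2/4)$. For $|y-x|\le M$, it follows that

$$
p_1(y)\ge p(x)\,e^{-M|\beta|-M^2/2}\,\mathbb Ee^{\beta\cdot Z-|Z|^2/2}\ge c_M\,p(x)\,e^{|\beta|^2/8}.
$$

Identify both spaces isometrically with unweighted $L^2$. The remaining kernel is then bounded by $C_M1_{|y-x|\le M}\,e^{-|\beta(x)|^2/16}$.

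On $\{|\beta|>R\}$, its operator norm is small for large $R$ by Young's inequality. On $\{|\beta|\le R\}$, its Hilbert–Schmidt norm is bounded uniformly for large $n$. Truncating the singular value decomposition completes the proof. ∎

An approximate eigenvector of a non-normal operator need not indicate a nearby eigenvalue. Bounded rank removes this difficulty. The next lemma uses the classical Weinstein–Aronszajn determinant (see Kato, 1966).

**Lemma 3 (From approximate to exact eigenvalues).** *Let $\operatorname{Re}\lambda>0$, and let $L_n=D_n+F_n$ be bounded operators on Hilbert spaces. Suppose that the ranks and norms of $F_n$ are bounded, and that $\|(z-D_n)^{-1}\|\le C/|z|$ whenever $\operatorname{Re}z>\frac12\operatorname{Re}\lambda$. Suppose also that there are unit vectors with $(L_n-\lambda)h_n\to0$, or unit functionals with $\ell_n(L_n-\lambda)\to0$. Then $L_n$ has eigenvalues converging to $\lambda$.*

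*Proof.* Let $M_n(z)$ be the restriction of $I-F_n(z-D_n)^{-1}$ to the range of $F_n$, and put $f_n=\det M_n$. The zeros of $f_n$ are eigenvalues of $L_n$. The functions $f_n$ are holomorphic and uniformly bounded on the half-plane. They tend to one as $|z|\to\infty$, uniformly in $n$.

If $|f_n(\lambda)|$ were bounded below along a subsequence, Cramer's rule would bound $M_n(\lambda)^{-1}$, and hence

$$
(\lambda-L_n)^{-1}=(\lambda-D_n)^{-1}\big(I+M_n(\lambda)^{-1}F_n(\lambda-D_n)^{-1}\big).
$$

This contradicts the hypothesis, so $f_n(\lambda)\to0$. By Montel's theorem, every subsequence has a further subsequence converging locally uniformly. The limit vanishes at $\lambda$ and is not identically zero. Hurwitz's theorem gives the claim. ∎

## C Proof of Proposition 4

Fix the configuration of Proposition 3 for $\rho(\mathrm dt)=w(t)(1+t^2)^{-1}\mathrm dt$. Let $-\lambda<0$ be an eigenvalue of $\bar Q$.

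Choose a Morse function $V$ on $\mathbb R^2$ that equals $|x-a_i|^2/2$ near each $a_i$, has no other local minima, and equals $|x|^2/2$ outside a compact set. To construct one, add $x_2^2/2$ to a four-well function of $x_1$ that equals $x_1^2/2$ for large $|x_1|$. Cut off the difference from $|x|^2/2$ at a large radius. Then move the wells by a compactly supported diffeomorphism that is a translation near each of them.

Let $\psi>0$ be smooth, equal to $m_i$ near $a_i$ and to one outside a compact set. Define

$$
\pi\propto\psi\,e^{-V/\sigma^2}.
$$

As $\sigma\to0$, this density converges weakly to $\nu$. Its mass at distance at least $r$ from the atoms is at most $Ce^{-cr^2/\sigma^2}$. The critical points of $V$ are nondegenerate, so Lemma 2 applies with $\sigma_n$ a fixed multiple of $\sigma$.

Take fixed smooth cutoffs $\chi_i$ with disjoint compact supports, with $\chi_i=1$ near $a_i$. Define

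$$
\ell_i(u)=\langle u,\chi_i\rangle,\qquad b_i(u)=\langle u,(x-a_i)\chi_i\rangle\in\mathbb R^2 .
$$

Let $\mathcal H_0$ be spanned by the four elements $\chi_j/m_j$, and $\mathcal H_1$ by the eight elements $-\operatorname{div}_\pi(\chi_je_k)/m_j$. Let $\mathcal H_2$ be the common kernel of all $\ell_i$ and $b_i$.

These twelve elements and twelve functionals have bounded norms, and their pairing matrix tends to the identity. Hence $H^{-1}(\pi)=\mathcal H_0\oplus\mathcal H_1\oplus\mathcal H_2$ with uniformly bounded projections. Let $P$ be the projection onto $\mathcal H_1$. Note that $\ell P=o(1)$.

**Step 1: noise erases $\mathcal H_2$.** We claim that

$$
t\|u_t\|\le C\sqrt{\sigma/t}\,\|u\|_{-1},\qquad u\in\mathcal H_2,\quad\sigma\le t\le1. \tag{16}
$$

Normalize $\|u\|_{-1}=1$ and write $u=g-\operatorname{div}_\pi U$. Put $k=t/\sigma$, $r=\sqrt{\sigma t}$, $\Omega_i=B(a_i,r)$ and $\Omega=\bigcup_i\Omega_i$. Then $\sigma\le r\le\min(t,\sqrt\sigma)$. We split $tu_t=\mathbb E[tg+U\cdot Z\mid Y]$ according to whether $X\in\Omega$.

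Consider first $X\notin\Omega$, and let $M=k^{1/4}$. The event $|Z|>M$ contributes at most $Ce^{-M^2/8}$. By conditional Cauchy–Schwarz, the rest contributes at most

$$
\sup_y\ \mathbb P\big(X\notin\Omega,\ |Z|\le M\,\big|\,Y=y\big)^{1/2}.
$$

Let $x$ minimize $V$ on $\bar B(y,Mt)\setminus\Omega$, which we may assume is nonempty. There is a point $x'$ with $|x'-x|\le r$ and $V(x')\le V(x)-cr^2$. Indeed, near a critical point other than a minimum, move a distance $r$ along a negative direction of the Hessian, with the sign that makes the linear term nonpositive. Elsewhere $|\nabla V(x)|\ge cr$, and a short gradient step suffices.

Bound the denominator in Bayes' formula by its part over $B(x',\sigma)$. On half of this ball, $V\le V(x')+C\sigma^2$. The posterior probability above is therefore at most

$$
CM^2k^2\exp\big(-ck+(M+2)^2/2\big)\le Ce^{-ck/2}.
$$

Now consider $X\in\Omega_i$. Its contribution to $\pi_t(y)u_t(y)$ is $\int_{\Omega_i}(g\varphi+U\cdot\nabla\varphi)\,\pi$, where $\varphi(x)=\gamma_t(y-x)$. Replacing $\varphi$ by its affine Taylor polynomial at $a_i$ costs at most $Cr\sup_{\Omega_i}|\nabla^2\varphi|$. Since $\ell_i(u)=0$ and $b_i(u)=0$, the coefficients of $\varphi(a_i)$ and $\nabla\varphi(a_i)$ in the affine term are $O(\pi(\Omega^c)^{1/2})=O(e^{-ck})$.

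Finally, $\pi_t(y)\ge c\inf_{\Omega_i}\varphi$ and $r\le t$. Thus, for $j\le2$, the function $y\mapsto\sup_{\Omega_i}|\nabla^j\varphi|/\pi_t(y)$ has $L^2(\pi_t)$ norm at most $Ct^{-j}$. The contribution to $t\|u_t\|$ is at most $C(r/t+e^{-ck})$. This proves equation 16.

**Step 2: the structure of $A$.** Put $\omega=w/\sqrt{1+t^2}$ and $A'_>=\int_{S\sigma}^1\omega B_t\,\mathrm dt$. Equations 14 and 16 give

$$
\|A''\|\le1,\qquad\|A''|_{\mathcal H_2}\|\le C\sqrt\sigma,\qquad\|A'_>|_{\mathcal H_2}\|\le CS^{-1/2}. \tag{17}
$$

On $\mathcal H_0$, the operator $A'_>$ is uniformly bounded by equation 13.

For $u=-\operatorname{div}_\pi(\chi_je)\in\mathcal H_1$ with $|e|=1$, differentiating equation 4 gives

$$
\nabla u_t=t^{-2}\,\mathbb E[\chi_j(X)\mid Y]\,e+t^{-3}\operatorname{Cov}\big(\chi_j(X)\,e\cdot Z,\ X\mid Y\big).
$$

The covariance has $L^2$ norm at most $C\|X-\mathbb E[X\mid Y]\|_{L^4}$. Comparison with the estimator that returns the atom nearest to $Y$ bounds this by $C(\sigma+t^2)$.

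Since $\chi_j$ is Lipschitz, $\|\mathbb E[\chi_j(X)\mid Y]-\chi_j(Y)\|\le Ct$. Likewise, equation 2 gives $\|\chi_j\circ\Phi_t-\chi_j\|\le Ct$. Hence

$$
\|\nabla u_t\circ\Phi_t-t^{-2}\chi_je\|\le C(t^{-1}+\sigma t^{-3}).
$$

Integrating yields $A'_>u=-\Lambda u+O(1)$, where $\Lambda=\int_{S\sigma}^1\omega(t)t^{-2}\,\mathrm dt\to\infty$.

Fix $S$ large and apply Lemma 2 to the range $[0,S\sigma]$. For small $\sigma$ we obtain

$$
A=-I-\Lambda P+E+F, \tag{18}
$$

where $\|E\|$ is below any prescribed constant and $F$ has bounded rank and norm. For $\operatorname{Re}z>0$, the operator

$$
(z+1+\Lambda P)^{-1}=\frac{I-P}{z+1}+\frac P{z+1+\Lambda}
$$

has norm at most $C/|z+1|$. By a Neumann series, $D=-I-\Lambda P+E$ satisfies the resolvent hypothesis of Lemma 3.

**Step 3: an unstable eigenvalue.** By Lemma 1 and equation 14, $A'u=\operatorname{div}_\pi W$ with $\|W\|\le C\log(1/\sigma)\|u\|_{-1}$. Since $\|\nabla\chi_i\|\le Ce^{-c/\sigma^2}$, we get $\ell A'=o(1)$. In particular, $\|\ell A\|\le C$.

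The functions $(\chi_j/m_j)_t$ are uniformly bounded and converge locally uniformly to $\gamma_t(\cdot-a_j)/\nu_t$. The continuity property of Appendix A gives $\ell_i(K_t\chi_j/m_j)\to Q_{ij}(t)$. Dominated convergence then gives $\ell_i(A''\chi_j/m_j)\to\bar Q_{ij}$. Together with equation 17, this shows that

$$
\ell A(I-P)=-\bar Q\ell+o(1)
$$

in operator norm. Put $\tilde\ell=\ell+\Lambda^{-1}\ell AP=\ell+o(1)$. Equation 18 says that $A=-\Lambda P+O(1)$, so

$$
\tilde\ell A=\ell A-\ell AP+o(1)=-\bar Q\tilde\ell+o(1).
$$

Multiplying by a left eigenvector of $\bar Q$ for $-\lambda$ produces an approximate left eigenvector of $A$ for $\lambda$. Its norm is bounded below, as one sees by testing on $\mathcal H_0$.

By Lemma 3 and Observation 2, we can fix $\sigma$ so that, for $p^\star=\pi\otimes\mathcal N(0,I_{d-2})$, the operator $L_{p^\star}$ has an eigenvalue $\lambda^\star$ with positive real part.

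**Step 4: tameness and density.** Let $f$ be a probability density with $\log(f/\gamma_1)\in C_b^\infty$. Such densities are dense in total variation. Fix $\epsilon\in(0,1)$ and write

$$
(1-\epsilon)f=e^{-\Theta_0-k_0},\qquad\epsilon p^\star=e^{-\Theta_1-k_1},
$$

where $\Theta_0,\Theta_1$ are positive definite quadratic forms and $k_0,k_1\in C_b^\infty$.

Choose a Morse function $\mathcal V$ on $\mathbb R^d$ that equals $\Theta_0$ near $0$, equals $\Theta_1(\cdot-e_1)$ near $e_1$, is positive elsewhere, and equals $|z|$ for large $z$. Let $\chi$ be a cutoff supported in a small ball and equal to one near $0$. Define

$$
p^{(n)}(z)\propto\exp\Big(-n^2\mathcal V(z/n)-\chi(z/n)k_0(z)-\chi(z/n-e_1)k_1(z-ne_1)\Big).
$$

Each $p^{(n)}$ is tame, and $\|p^{(n)}-(1-\epsilon)f-\epsilon p^\star(\cdot-ne_1)\|_{L^1}\to0$.

The Hessians of $\log p^{(n)}$ are uniformly bounded, and $|\nabla\log p^{(n)}(z)|\ge n|\nabla\mathcal V(z/n)|-C$. So Lemma 2 applies with constant $\sigma_n$. It gives $L_{p^{(n)}}=-I+E_n+F_n$, with $\|E_n\|\le\frac12$ and $F_n$ of bounded rank and norm. By the analytic Fredholm theorem, the spectrum in the closed right half-plane consists of finitely many eigenvalues of finite multiplicity.

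It remains to find an approximate eigenvector for $\lambda^\star$. Translate $ne_1$ to the origin. On a ball of radius $cn$, the density $p^{(n)}$ is then a multiple of $p^\star$, with factor tending to $\epsilon$. Consequently $p_t^{(n)}\to\epsilon p_t^\star$ with all spatial derivatives, locally uniformly on $[0,1]\times\mathbb R^d$, and the flows converge pointwise.

Fix $h\in C_c^\infty$, and let $\Xi_n(t,z)=\sqrt{t\,p^{(n)}(z)}\,\nabla h_t(\Phi_t(z))$, computed for $p^{(n)}$. Define $\Xi$ in the same way for $p^\star$. Then $\Xi_n\to\sqrt\epsilon\,\Xi$ pointwise. Equation 13, with Fatou's lemma applied to $\|h_1\|^2$, gives $\limsup\|\Xi_n\|\le\sqrt\epsilon\,\|\Xi\|$ in $L^2((0,1)\times\mathbb R^d)$. The convergence therefore holds in this space.

Integrating in $t$, the vector fields in equation 5, multiplied by $\sqrt{p^{(n)}}$, converge in $L^2(\mathrm dz)$. Their tails are uniformly small, so cutting off test functions gives

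$$
\|(L_{p^{(n)}}-\lambda^\star)h\|_{H^{-1}(p^{(n)})}\to\sqrt\epsilon\,\|(L_{p^\star}-\lambda^\star)h\|_{H^{-1}(p^\star)},
$$

and likewise $\|h\|_{H^{-1}(p^{(n)})}\to\sqrt\epsilon\,\|h\|_{H^{-1}(p^\star)}$.

Approximate the eigenvector of $L_{p^\star}$ by elements of $C_c^\infty$ and take a diagonal sequence. Lemma 3 shows that $p^{(n)}\in\mathcal U$ for large $n$. In the original coordinates, its total variation distance from $f$ is at most $\epsilon+o(1)$. ∎

## D Proof of Theorem 5

We use the two-norm bootstrap of Guo & Strauss (1995) and Bardos et al. (2002). Hölder estimates for flows built from the heat equation go back to Avinyó et al. (2003).

Write $q=e^\phi p=(1+h)p$ and $\phi_t=\log(q_t/p_t)$. Let $\|\cdot\|_*$ be the norm of $C_b^{1/2}$. The constants below depend on $p$ and on an upper bound for $\|\phi\|_*$. In this appendix, $\Phi_t$ and $J_t$ belong to $q$.

**Basic estimates.** Since $p$ is tame, the derivatives of $\log p_t$ are bounded uniformly in $t\le1$. The first two derivatives of $\log(p_t/p)$ tend to zero at infinity, also uniformly. Both facts follow by differentiating $p_t(y)/p(y)=\mathbb E\,e^{\log p(y+tZ)-\log p(y)}$.

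The posterior kernel $\gamma_t(y-x)p(x)/p_t(y)$ has integral one in $x$. Its $j$-th derivatives in $y$ are bounded by $Ct^{-j}\gamma_{2t}(y-x)$. Hence $\|\phi_t\|_\infty\le\|\phi\|_\infty$, $\|\phi_t\|_*\le C\|\phi\|_*$, and

$$
|\nabla^j\phi_t|\le C\min\big(t^{1/2-j}\|\phi\|_*,\ t^{-j}\|\phi\|_\infty\big),\qquad j=1,2,3. \tag{19}
$$

Now $\dot J_t=-t\nabla^2\log q_t(\Phi_t)J_t$. Grönwall's inequality gives $|\Phi_t(x)-x|\le Ct$ and $|J_t-I|\le Ct^{1/2}$, as well as

$$
|J_t(x)-J_t(x')|\le C\int_0^1\min\big(s^{-1/2},\,s^{-3/2}|x-x'|\big)\,\mathrm ds\le C|x-x'|^{1/2}.
$$

In particular, $v=-\int w\,\nabla\phi_t\circ\Phi_t\,\mathrm dt$ satisfies $\|v\|_{C^1}\le C\|\phi\|_*$.

**The equation for $\phi$.** The continuity equation reads $(\partial_\tau+v\cdot\nabla)\phi=-\operatorname{div}_pv$, understood along characteristics. The heat equation gives

$$
\partial_t(\phi_t\circ\Phi_t)=t\,(\Delta\phi_t+\nabla\log p_t\cdot\nabla\phi_t)\circ\Phi_t .
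$$

Using equation 3, we obtain

$$
(\partial_\tau+v\cdot\nabla)\phi=G[\phi]:=-\phi+\mathbb E[\phi_T\circ\Phi_T]+\mathcal R, \tag{20}
$$

where

$$
\mathcal R=\int_0^1w\Big[\operatorname{tr}\big(\nabla^2\phi_t(\Phi_t)(J_t-I)\big)+\big(\nabla\log p-\nabla\log p_t(\Phi_t)\big)\cdot\nabla\phi_t(\Phi_t)\Big]\mathrm dt .
$$

By equation 19 and interpolation, the integrand of $\mathcal R$ has Hölder norm at most $Ct^{-1/2}\|\phi\|_*$. For $t\ge s$, this norm is also at most $C_s\|\phi\|_\infty$. Splitting the expectation over $T$ at $s$ in the same way gives

$$
\|G[\phi]+\phi\|_*\le Cs^{1/2}\|\phi\|_*+C_s\|\phi\|_\infty,\qquad0<s\le1. \tag{21}
$$

**Existence.** For a step size $\Delta$, define iterates by $\phi^{n+1}\circ(\mathrm{id}+\Delta\,v[\phi^n])=\phi^n+\Delta\,G[\phi^n]$. While $\|\phi^n\|_*\le1$, each step multiplies this norm by at most $1+C\Delta$.

By Arzelà–Ascoli, the interpolated iterates and their characteristics converge locally uniformly along a subsequence. The maps $v$ and $G$ are continuous under locally uniform convergence on bounded subsets of $C^{1/2}_b$, by dominated convergence. The limit therefore solves equation 20. By Liouville's formula, $e^\phi p$ is transported by $v$. The solution can be continued as long as $\|\phi\|_*\le\frac12$.

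**The weak norm controls the strong norm.** We claim that for every $\beta>0$ and all sufficiently small $\|\phi\|_*$,

$$
\|\mathcal R\|_\infty\le\beta\|\phi\|_*+C_\beta\|h\|_{-1}. \tag{22}
$$

As $|x|\to\infty$, both $|J_t-I|$ and $|\nabla\log p-\nabla\log p_t(\Phi_t)|$ are at most $o(1)+C\|\phi\|_*$, uniformly in $t$. This proves the bound outside a large ball.

Inside the ball, the range $t\le s$ contributes at most $Cs^{1/2}\|\phi\|_*$. For $t\ge s$ and $y$ in a bounded set, $|\nabla^jh_t(y)|\le C\|h\|_{-1}$, because $h_t(y)=\langle h,\gamma_t(y-\cdot)\rangle/p_t(y)$. This proves equation 22.

Along characteristics, equation 20 shows that $\|\phi\|_*$ and $\|\phi\|_\infty$ are Lipschitz in $\tau$. Transport changes the Hölder seminorm at relative rate at most $\|\nabla v\|_\infty$. For small $\|\phi\|_*$, equations 21 and 22 therefore give, almost everywhere,

$$
\frac{\mathrm d}{\mathrm d\tau}\|\phi\|_*\le-\tfrac12\|\phi\|_*+C_0\|\phi\|_\infty,\qquad\frac{\mathrm d}{\mathrm d\tau}\|\phi\|_\infty\le\beta\|\phi\|_*+C_\beta\|h\|_{-1},
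$$

with $C_0$ independent of $\beta$.

Let $\mu>0$ be the largest real part in the spectrum of $L=L_p$. Take $\beta=\mu/(4C_0)$ and put $N=\|\phi\|_\infty+2\beta\|\phi\|_*$. As long as $N$ is below a fixed small threshold,

$$
\frac{\mathrm dN}{\mathrm d\tau}\le\frac\mu2N+C\|h\|_{-1}. \tag{23}
$$

**The strong norm controls the nonlinearity.** Grönwall's inequality gives $|\Phi_t^q-\Phi_t^p|\le Ct^{3/2}\|\phi\|_*$. Also, $\nabla\phi_t=\nabla h_t/(1+h_t)$. With equation 19, these imply

$$
\Big\|(1+h)v+\int_0^1w\,\nabla h_t\circ\Phi^p_t\,\mathrm dt\Big\|_\infty\le C\|\phi\|_*^2 .
$$

Since $\partial_\tau h=-\operatorname{div}_p((1+h)v)$, we conclude that

$$
\|\partial_\tau h-Lh\|_{-1}\le CN^2. \tag{24}
$$

**Bootstrap.** Let $\Pi$ be the finite-rank spectral projection for the eigenvalues with real part $\mu$. Choose a real $f\in C_c^\infty$ with $\Pi f\ne0$, and set $h^0=f-\int fp$. Since $L1=0$, we have $\Pi h^0\neq0$. The Jordan form on the range of $\Pi$ provides an integer $k\ge0$ such that, with $\Gamma(\tau)=\varepsilon(1+\tau)^ke^{\mu\tau}$,

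$$
\|\varepsilon e^{\tau L}h^0\|_{-1}\le C_1\Gamma(\tau),\qquad\|\varepsilon\Pi e^{\tau L}h^0\|_{-1}\ge c_1\Gamma(\tau).
$$

Because $L$ is bounded, we also have $\|e^{\tau L}\|\le Ce^{3\mu\tau/2}$.

Suppose that up to time $\tau$, the norm $N$ is below its threshold and $\|h\|_{-1}\le2C_1\Gamma$. Since $\Gamma(s)\le e^{-\mu(\tau-s)}\Gamma(\tau)$, equation 23 gives $N\le C\Gamma$. Duhamel's formula and equation 24 then give

$$
\|h(\tau)-\varepsilon e^{\tau L}h^0\|_{-1}\le C\int_0^\tau e^{3\mu(\tau-s)/2}\,\Gamma(s)^2\,\mathrm ds\le C\,\Gamma(\tau)^2 .
$$

Both assumptions therefore persist until $\Gamma$ reaches a small constant $\Gamma_0\le1$ independent of $\varepsilon$. Call that time $\tau_\varepsilon$. Then $\tau_\varepsilon\le\mu^{-1}\log(1/\varepsilon)$, and

$$
\|h(\tau_\varepsilon)\|_{-1}\le2C_1\Gamma_0,\qquad\|\Pi h(\tau_\varepsilon)\|_{-1}\ge c_1\Gamma_0/2 .
$$

The coordinates of $\Pi h$ are pairings of $h$ with finitely many elements of $H^1(p)$. Approximate these closely by fixed functions $\varphi_j\in C_c^\infty$. The two bounds give $\max_j|\int\varphi_j\,(q^{\tau_\varepsilon}-p)|\ge c\,\Gamma_0$, which proves the theorem. ∎

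## E Proof of Theorem 6

Apply Proposition 3 with $\rho=\sum_kw_kt_k^{-2}\delta_{t_k}$, and let $-\lambda<0$ be an eigenvalue of $\bar Q$. Regard the atoms as points of $\mathbb R^d$. On a fixed probability space, write $X=a_\iota+\sigma\xi$, where $\iota\sim m$ and $\xi\sim\mathcal N(0,I_d)$ are independent.

For a square-integrable random vector $U$ on this space, define

$$
h=\mathcal DU=-\operatorname{div}_p\mathbb E[U\mid X=\cdot\,],\qquad\mathcal AU=-\sum_kw_k\nabla h_{t_k}(\Phi_{t_k}(X)).
$$

Then $\mathcal D\mathcal A=\sum_kw_kB_{t_k}\mathcal D$, and $\mathcal A$ vanishes on the kernel of $\mathcal D$. Every nonzero eigenvalue of $\mathcal A$ is therefore an eigenvalue of $\sum_kw_kB_{t_k}$.

At a node $t$, we have $\nabla h_t(y)=\mathbb E[k^\sigma(y)U]$, where

$$
k^\sigma(y)=\nabla_y\frac{(y-X)^\top\gamma_t(y-X)}{t^2\,p_t(y)} .
$$

As $\sigma\to0$, this converges pointwise to the kernel $k^0$ obtained by putting $X=a_\iota$ and $p_t=\nu_t$. The kernel $k^0$ grows at most linearly in $y$. Uniformly for small $\sigma$,

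$$
p_t(y)\ge ce^{-|y|^2/2t^2-C|y|},\qquad|\nabla\log p_t(y)|\le C(1+|y|),\qquad|y-X|^2\ge\tfrac34|y|^2-3|X|^2 .
$$

These bounds give $(|k^\sigma|^2+|k^0|^2)\,p_t\le Ce^{-c|y|^2+|\xi|^2/4}$. By dominated convergence, $\int\mathbb E|k^\sigma-k^0|^2\,p_t\to0$.

Replacing $k^\sigma$ by $k^0$ thus changes $\mathcal A$ by $o(1)$ in norm. The resulting operator has bounded norm. Its rank is at most $4d$, since it depends only on the vectors $\mathbb E[1_{\iota=j}U]$.

Let $\ell_j(U)=\mathbb E[1_{\iota=j}U_3]$. The ratio $\gamma_t(y-a_j)/\nu_t(y)$ does not depend on $y_3$, so

$$
\big(\mathbb E[k^0(y)U]\big)_3=t^{-2}\sum_j\ell_j(U)\,\frac{\gamma_t(y-a_j)}{\nu_t(y)} .
$$

Evaluate this at $y=\Phi_t(X)$, multiply by $1_{\iota=i}$, and take expectations. The continuity property of Appendix A and equation 10 give $\ell\mathcal A=-\bar Q\ell+o(1)$ in operator norm.

A left eigenvector of $\bar Q$ for $-\lambda$ now gives an approximate left eigenvector of $\mathcal A$ for $\lambda$. Lemma 3, with $\|D_n\|\to0$, shows that $\mathcal A$ has eigenvalues converging to $\lambda>0$. ∎
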